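# Tight One-Pass Bounds for Submodular Maximization with Costs and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass maximization of $f=g+\ell$, where $g$ is monotone submodular and $\ell$ is modular. A non-positive $\ell$ models costs. For this case we determine the optimal approximation ratio under a matroid constraint. If the profit of the optimum is $\beta$ times its cost, the ratio is
$$\max_{\alpha>0}\ \frac{1-e^{-\alpha}}{1+\alpha}\Big(1-\frac1{\alpha\beta}\Big).$$
A non-negative $\ell$ captures monotone submodular functions of curvature $c$, whose optimal offline ratio is $1-c/e$ under both cardinality and matroid constraints. We prove that the optimal one-pass ratio is exactly $1-c/2$ under a cardinality constraint, but only $1-c+\Theta(c^2)$ under a matroid constraint. Our algorithms hold $O_\varepsilon(k\log k)$ elements, where $k$ is the rank. The lower bounds apply to algorithms that hold $o(n/k^2)$ elements and, in the matroid case, make $2^{o(k)}$ value queries.

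## 1 Introduction

A summary of a data set should be representative, and its items are rarely free. Representativeness is usually modeled by a monotone submodular function $g\colon 2^{\mathcal N}\to\mathbb R$ with $g(\varnothing)=0$. This means that the marginal value $g(u\mid S)=g(S+u)-g(S)$ is non-negative and does not increase as $S$ grows. Individual costs and rewards are modeled by a modular function $\ell(S)=\sum_{u\in S}\ell(u)$. Given a matroid $(\mathcal N,\mathcal I)$ of rank $k$ on $n$ elements, the task is to approximate
$$OPT\in\arg\max_{S\in\mathcal I}f(S),\qquad f=g+\ell. \tag{1}$$
We assume that $f(OPT)>0$ and that the matroid has no loops. Both signs of $\ell$ are of interest.

The case $\ell\le0$ is *regularized* submodular maximization. No constant ratio is possible here, and the natural parameter is $\beta_{OPT}=f(OPT)/|\ell(OPT)|\in(0,\infty]$. Kazemi, Minaee, Feldman and Karbasi [1] gave a one-pass algorithm for a cardinality constraint with ratio $(1+\beta-\sqrt{1+2\beta})/(2\beta)$ at $\beta=\beta_{OPT}$. They conjectured that this guarantee is optimal.

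The case $\ell\ge0$ arises from curvature. A monotone submodular $f$ has *curvature at most $c$* if $f(u\mid S)\ge(1-c)f(\{u\})$ whenever $u\notin S$. Given $c$, put
$$\ell(u)=(1-c)f(\{u\}),\qquad g=f-\ell. \tag{2}$$
Then $g$ is monotone submodular, and $\ell(OPT)\ge(1-c)f(OPT)$. Sviridenko, Vondrák and Ward [2] showed that, offline, one can obtain essentially $(1-1/e)g(OPT)+\ell(OPT)$ over every matroid. Nothing is lost on the linear term, and the optimal ratio $1-c/e$ follows. We ask what remains of this theory when the data can be read only once.

A one-pass algorithm sees the elements in adversarial order. It may query only sets of elements that it currently holds, it must output such a set, and it cannot recover a discarded element. We call a ratio **hard** for a class of instances if there is a $\gamma>0$ with the following property. For infinitely many $k$ and every $s\geq 1$, no randomized one-pass algorithm that holds at most $s$ elements and makes at most $e^{\gamma k}$ value queries attains the ratio in expectation on all instances in the class with rank $k$ and $n\le sk^2/\gamma$. Other memory and computation are unrestricted.

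**Our Results.** Our first theorem settles the regularized problem over matroids. Define
$$\zeta^*(\beta)=\max_{\alpha>0}\ \frac{1-e^{-\alpha}}{1+\alpha}\Big(1-\frac1{\alpha\beta}\Big).$$

**Theorem 1.** *Let $\ell\le0$ and $\varepsilon>0$.*

*(a) For every matroid, a randomized polynomial-time one-pass algorithm holds $k\log k\cdot\mathrm{poly}(1/\varepsilon)$ elements and returns $S\in\mathcal I$ with $\mathbb E f(S)\ge(\zeta^*(\beta_{OPT})-\varepsilon)f(OPT)$. It does not need to know $\beta_{OPT}$.*

*(b) For every $\beta\in(0,\infty)$, the ratio $\zeta^*(\beta)+\varepsilon$ is hard for partition matroid instances with $|\beta_{OPT}-\beta|\le\varepsilon$.*

As $\beta\to\infty$, the ratio tends to the known unregularized threshold $\rho_\star=e^{-\alpha_\star}\approx0.3178$, where $\alpha_\star>0$ solves $e^{\alpha_\star}=\alpha_\star+2$ [11, 12]. At $\beta=1$, the choice $\alpha=3$ gives $\zeta^*(1)>0.158$, while the guarantee of [1] is below $0.134$. The conjectured optimum for a cardinality constraint can therefore be beaten over every matroid.

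The next theorem is the one-pass counterpart of the ratio $1-c/e$.

**Theorem 2.** *Let $c\in(0,1]$ and $\varepsilon>0$. Consider functions of curvature at most $c$ under a cardinality constraint.*

*(a) A deterministic one-pass algorithm holds $O_\varepsilon(k\log k)$ elements, runs in polynomial time for fixed $\varepsilon$, and has ratio $1-c/2-\varepsilon$.*

*(b) The ratio $1-c/2+\varepsilon$ is hard, even with no limit on the number of queries.*

Over matroids the situation is different. Keeping an independent set with the largest sum of singleton values gives the ratio $1-c$, and this is optimal to first order.

**Theorem 3.** *Let $c\in(0,1)$ and $\varepsilon>0$. Consider functions of curvature at most $c$ under a matroid constraint.*

*(a) The ratio $1-c+c^2/8-\varepsilon$ is attainable with the resources of Theorem 1(a).*

*(b) The ratio $1-c+\min\{\frac{c^2}{4(1-c)},\,\rho_\star c\}+\varepsilon$ is hard for partition matroids.*

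In particular, for $\ell\ge0$, no algorithm with these resources guarantees $a\cdot g(OPT)+\ell(OPT)$ over matroids for any constant $a>0$.

Sections 3 and 4 present the algorithms, and Section 5 proves the lower bounds. Throughout, $1/\varepsilon\ge10$ is an integer, and errors of order $\varepsilon$ are absorbed by rescaling $\varepsilon$.

## 2 Related Work

Curvature was introduced by Conforti and Cornuéjols [17]. The offline algorithm of [2] for Problem (1) was simplified by Feldman [3] and made practical for a cardinality constraint by Harshaw et al. [4]. One-pass algorithms for costs under a cardinality constraint are due to Kazemi et al. [1] and to Nikolakaki, Ene and Terzi [5].

Without a linear term, the one-pass ratio under a cardinality constraint is $1/2$ [6, 7]. For matroids, Chakrabarti and Kale [9] obtained $1/4$. Chan et al. [10] obtained $\rho_\star$ for partition matroids, and Feldman et al. [11] obtained it for all matroids. Hajiaghayi, Mittal and Monemizadeh [12] recently proved that $\rho_\star$ is optimal. Their bound concerns $k\,\mathrm{polylog}(n)$ bits and unlimited queries, so their model and ours are incomparable. Memory exponential in $k$ suffices for the ratio $1/2$ [8].

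For curvature $c$, the best earlier one-pass ratios we know of are $\max\{1/2,1-c\}$ for a cardinality constraint and $\max\{\rho_\star,1-c\}$ for matroids; see [9]. We know of no earlier tight one-pass bound for $0<c<1$, or for costs over matroids.

Several of our ingredients come from this literature.

- Algorithm 1 accepts fractions of elements, as in [10, 11]. Its exponential potential descends from online assignment with free disposal [15] and the matroid version in [16].
- Hiding one optimal element in a batch of decoys is an idea of [7, 8]. The coverage function in Section 5.2 is a reweighting of the one in [7].
- Lemma 9 iterates the smoothing technique of Vondrák [13].
- The sellers, buyers, price walks and deficit-filling offer rule of Sections 5.3 and 5.4 follow [12], whose construction corresponds to our parameter $\eta=1$.

On the hardness side, our contributions are the family $\eta<1$, which matches every level of cost, the curvature bounds, and a general reduction that turns all these constructions into oracle lower bounds.

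## 3 Streaming Algorithm for Matroids

Fix $\alpha\ge1$ and integers $1\le d\le N$. Put
$$\psi_j=(1+\alpha/N)^{j-d-1}\quad(1\le j\le d+1),\qquad P=1-\psi_1=\frac\alpha N\sum_{j=1}^d\psi_j .$$

The algorithm collects a set $A$ of weighted *copies* of elements. A copy stands for a $1/N$ fraction of its element, and copies of one element are parallel in the matroid. Sample each copy in $A$ independently with probability $1/N$, and let $R(A)$ be the set of elements obtained. The function $\hat g(A)=\mathbb E\,g(R(A))$ is monotone submodular.

Let $W_j(A)$ be the largest weight of a union of $j$ independent subsets of $A$, with $W_0=0$. This is a weighted rank function of a matroid union, so it is submodular and computable in polynomial time. Our potential is
$$\Phi(A)=\frac\alpha N\sum_{j=1}^d\psi_jW_j(A).$$

For now, we assume that a value $V\in[f(OPT),2f(OPT))$ is known and that expectations can be computed exactly. Appendix A removes both assumptions.

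> **Algorithm 1: Union-Streaming**
>
> 1. Let $A\gets\varnothing$. By greedy exchanges, also maintain an independent set $B$ maximizing $\ell$ among the elements seen.
> 2. When $u$ arrives, create a copy $e$ of $u$ with weight $m_e+\ell(u)$, where $m_e=\mathbb E\,g(u\mid R(A))$.
> 3. If $\Phi(A+e)-\Phi(A)\ge\frac{P}{1+\alpha}m_e+\frac{\varepsilon V}{k}$, add $e$ to $A$ and repeat with a new copy of $u$. Otherwise reject $e$ and read the next element.
> 4. At the end, let $A'\subseteq A$ attain $W_d(A)$. Let $x_u$ be the number of copies of $u$ in $A'$ divided by $N$, plus $1-d/N$ if $u\in B$. Return a rounding of $x$.

The vector $x$ is a convex combination of independent sets. Swap rounding [14] turns it, in polynomial time, into an independent set $S$ with $\mathbb E\mathbf 1_S=x$ and $\mathbb Eg(S)\ge G(x)$. Here $G$ is the multilinear extension of $g$.

**Theorem 4.** *For $\ell$ of arbitrary signs, Algorithm 1 accepts at most $Nk/\varepsilon$ copies. For every $O\in\mathcal I$, its output obeys*
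$$\mathbb Ef(S)\ge P\Big(\frac{g(O)}{1+\alpha}+\frac{\ell(O)}\alpha\Big)+\Big(1-\frac dN\Big)\ell(O)-\varepsilon V .$$

### 3.1 Choosing the Parameters

Since $0\le\frac1{1+x}-e^{-x}\le x^2/2$ for $x\geq0$, we have $|P-(1-e^{-\alpha d/N})|\le\alpha^2/(2N)$.

*Proof of Theorem 1(a).* Take $d=N=\lceil\alpha^2/\varepsilon\rceil$. With $\beta=\beta_{OPT}$,
$$\frac{g(OPT)}{1+\alpha}+\frac{\ell(OPT)}{\alpha}=\frac1{1+\alpha}\Big(1-\frac1{\alpha\beta}\Big)f(OPT).$$
Run the algorithm for every multiple $\alpha$ of $\varepsilon$ in $[1,1/\varepsilon]$, and return the best of the outputs and $\varnothing$.

Both factors in the definition of $\zeta^*$ are non-decreasing on $(0,\alpha_\star]$, so a maximizer is at least $\alpha_\star>1$. If it exceeds $1/\varepsilon$, then $\zeta^*(\beta)\le\varepsilon$. Otherwise, rounding it up to the grid changes the first factor by at most $\varepsilon$ and does not decrease the second. ∎

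*Proof of Theorem 3(a).* Use (2) with $\alpha=1$, $N=1/\varepsilon$ and $d=\lceil cN/2\rceil$. Up to $O(\varepsilon)$, the coefficients of $g(OPT)$ and $\ell(OPT)$ are at least $c/4-c^2/16$ and $1-c^2/8$. The second is larger, and $\ell(OPT)\ge(1-c)f(OPT)$. Hence, up to $O(\varepsilon)$, the ratio is at least
$$c\Big(\frac c4-\frac{c^2}{16}\Big)+(1-c)\Big(1-\frac{c^2}8\Big)\ge1-c+\frac{c^2}8.\qquad∎$$

### 3.2 Proof of Theorem 4

The first lemma shows that the recorded weights can be realized.

**Lemma 5.** *At every moment, $W_d(A)\le Nf(OPT)$. At the end, $\mathbb Ef(S)\ge W_d(A)/N+(1-d/N)\ell(O)$.*

*Proof.* Accepting $e$ raises $\hat g(A)$ by $m_e/N$. By submodularity, $\hat g(A')\ge\sum_{e\in A'}m_e/N$. An element $u$ belongs to $R(A')$ with probability at most $x_u$, so $G(x)\ge\hat g(A')$. Adding the linear term gives
$$\mathbb Ef(S)\ge W_d(A)/N+(1-d/N)\ell(B).$$
This argument applies at every moment. We always have $\ell(B)\ge0$, and at the end $\ell(B)\ge\ell(O)$. ∎

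Each acceptance raises $\Phi$ by at least $\varepsilon V/k$, and $\Phi\le W_d\le NV$. This bounds the number of copies. The next lemma completes the proof of Theorem 4.

**Lemma 6.** *At the end, $P\big(\frac{g(O)}{1+\alpha}+\frac{\ell(O)}\alpha\big)\le W_d(A)/N+\varepsilon V$.*

*Proof.* Let $E$ consist of the rejected copy of each element of $O$, and put $m=\sum_{e\in E}m_e$. Monotonicity and submodularity give $g(O)\le\hat g(A)+m$.

The set $E$ is independent and disjoint from $A$, so $W_j(A\cup E)\ge W_{j-1}(A)+m+\ell(O)$. Summing the rejection inequalities and using the submodularity of $\Phi$, we get
$$\frac{Pm}{1+\alpha}+\varepsilon V\ \ge\ \Phi(A\cup E)-\Phi(A)\ \ge\ P\,(m+\ell(O))-\frac\alpha N\sum_{j=1}^d\psi_j\big(W_j(A)-W_{j-1}(A)\big).$$
Since $\psi_{j+1}-\psi_j=\alpha\psi_j/N$ and $\psi_{d+1}=1$, the last sum equals $W_d(A)-\Phi(A)$. Dividing by $\alpha\ge1$ yields
$$\frac{Pm}{1+\alpha}+\frac{P\ell(O)}\alpha\le\frac{W_d(A)-\Phi(A)}N+\varepsilon V .$$
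The acceptance inequalities sum to $\frac P{1+\alpha}\hat g(A)\le\Phi(A)/N$. Adding the last two bounds proves the lemma. ∎

## 4 Streaming Algorithm for a Cardinality Constraint

**Theorem 7.** *Let $\ell\ge0$. There is a deterministic one-pass algorithm that holds $2^{O(\varepsilon^{-3}\log(1/\varepsilon))}k\log k$ elements and returns a set $S$ with $|S|\le k$ and*
$$f(S)\ge\tfrac12g(OPT)+\ell(OPT)-O(\varepsilon)f(OPT).$$

Theorem 2(a) follows from (2), because $\frac12g+\ell=\frac12(f+\ell)$.

We again assume that $V$ is known. We ignore all elements with $f(\{u\})<\varepsilon V/k$, and append $k$ dummy elements of value zero to the stream. Put $h=g/2+\ell$. The modified stream contains a set $O$ of exactly $k$ elements with $h(O)\ge h(OPT)-\varepsilon V$.

The idea is to use a threshold proportional to the algorithm's lead over $O$: the number of accepted elements minus the number of elements of $O$ that have passed. The second quantity is unknown, so we guess it against a coarse clock. Set
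$$m=\varepsilon^{-3},\quad k_i=\lfloor ik/m\rfloor,\quad\delta=\varepsilon^6,\quad\mu=\frac V{\varepsilon^2k^2},\quad C(S)=\frac{|S|}k+\frac{h(S)}V .$$
When $k\ge m$, we run Algorithm 2 for every schedule $(r_1,\dots,r_m)\in\{0,\dots,4/\delta\}^m$ and return the best output.

> **Algorithm 2: Paced-Streaming**
>
> 1. Let $S\gets\varnothing$.
> 2. For each phase $i=1,\dots,m$, execute $r_i$ *blocks*. A block reads elements and adds $u$ to $S$ whenever $h(u\mid S)\ge\mu(|S|-k_{i-1})$. It ends once $C(S)$ has grown by at least $\delta$ since the block began.
> 3. Stop early if the stream ends or $|S|=2k$.
> 4. While $|S|>k$, delete an element minimizing $f(u\mid S-u)$. Return $S$ without the dummies.

### 4.1 Proof of Theorem 7

Assume first that $k\ge m$, and ignore for now the bounds on $r_i$ and $|S|$. Split $O$, in stream order, into groups $O_1,\dots,O_m$ of sizes $b_i=k_i-k_{i-1}\in[1,2k/m]$.

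We construct a schedule one phase at a time. In phase $i$, keep executing blocks as long as the next block would end no later than the last element of $O_i$. Let $S_i$ be the resulting set. The first block that fails this test is the *trial block* of phase $i$, and it is not executed. Let $Z_i$ be the set it would accept up to and including the last element of $O_i$. Then
$$|Z_i|<\delta k,\qquad h(Z_i\mid S_i)<\delta V. \tag{3}$$
Put $S=S_m$ and $x=|S|/k$.

**Lemma 8.** *$f(S)\ge h(O)+\frac{(x-1)^2}{2\varepsilon^2}V-(3+x)\varepsilon V$.*

*Proof.* Phase $i$ starts before the first element of $O_i$. Thus every $o\in O_i$ is examined either in an executed block of phase $i$ or in its trial block. Let $s_o$ be the marginal value of $h$ computed at that moment. It is taken with respect to a subset of $S_i\cup Z_i$. With $Z=\bigcup_iZ_i$, submodularity and (3) give
$$\sum_{o\in O}s_o\ge\ell(O)+\tfrac12g(O\mid S\cup Z)\ge h(O)-\tfrac12g(S)-m\delta V. \tag{4}$$

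Every threshold in phase $i$, including its trial block, lies between $-\mu k$ and $\mu(|S_i|-k_{i-1})+\mu\delta k$. A marginal value can exceed its threshold only if the element is accepted. Let $\tau_u$ be the threshold at which $u\in S$ was accepted. The excesses of the elements of $S$ sum to $h(S)-\sum_{u\in S}\tau_u$. By (3), those of $Z_i$ sum to at most $\delta V+\mu\delta k^2$. Therefore
$$\sum_{o\in O}s_o\le h(S)-\Big[\sum_{u\in S}\tau_u-\sum_i\mu b_i(|S_i|-k_{i-1})\Big]+\mu\delta k^2+m(\delta V+\mu\delta k^2). \tag{5}$$

Put $D_i=|S_i|-k_i$, with $S_0=\varnothing$. The thresholds accepted in phase $i$ form an arithmetic progression, so this phase contributes
$$\tfrac\mu2\big(D_i^2-D_{i-1}^2-b_i^2-|S_i\setminus S_{i-1}|\big)$$
to the bracket. Since $\sum_ib_i^2\le2k^2/m$ and $k\ge m$, the bracket equals
$$\frac\mu2\Big((|S|-k)^2-\sum_ib_i^2-|S|\Big)\ge\frac{(x-1)^2}{2\varepsilon^2}V-\varepsilon V-\frac{x\varepsilon V}2 .$$
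The remaining errors in (4) and (5) total $(\varepsilon+2\varepsilon^3+\varepsilon^4)V\le2\varepsilon V$. The lemma follows because $h(S)+\frac12g(S)=f(S)$. ∎

Subadditivity gives $f(S)\le\lceil x\rceil V$. Together with Lemma 8, this forces $x\le1+3\varepsilon$. Hence $|S|<2k$ and $C(S)\le4$, so our schedule is among those tried. Deleting an element in Step 4 loses at most a $1/|S|$ fraction of $f(S)$. The output therefore has value at least $f(S)/(1+3\varepsilon)\ge h(O)-O(\varepsilon)V$.

When $k<m$, we guess one threshold per element, in the spirit of [8]. For every sequence $\tau_1,\dots,\tau_k$ of multiples of $\varepsilon V/k$ in $[0,V]$, take as the $i$-th element the next $u$ with $h(u\mid S)\ge\tau_i$. Write $O=\{o_1,\dots,o_k\}$ in stream order. Consider the sequence in which $\tau_i$ is the marginal value of $o_i$ with respect to the first $i-1$ choices, rounded down. By induction, the $i$-th choice is made no later than $o_i$. Thus $h(S)\ge h(O)-\frac12g(S)-\varepsilon V$, as required.

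In both cases there are $2^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ runs for each guess of $V$. ∎

## 5 Lower Bounds

### 5.1 From Templates to Streams

Our streams are presented by $k$ *sellers* over dates $1,\dots,T$. Each seller has a type that is revealed gradually. A *template* consists of the following data.

- A finite set $\Omega$ of types, with positive rational probabilities $p_\omega$.
- Partitions $\mathcal F_1,\dots,\mathcal F_T$ of $\Omega$, each refining the previous one.
- A set of pairs $(t,\omega)$ called *sales*, with prices $v_{t,\omega}>0$. Whether $(t,\omega)$ is a sale, and its price, depend only on $t$ and the $\mathcal F_t$-cell of $\omega$. Every type has a sale, and $t(\omega)$ is the date of its last one.
- A smooth function $F(y,z)$ of real variables, one $y_{t,\omega}$ for each sale and one $z_\omega$ for each type.

The variables $y$ measure decoys, and the variables $z$ measure hidden optimal elements. Put $\bar v=\sum_\omega p_\omega v_{t(\omega),\omega}$ and $K=\{(y,z):y\ge0,\ 0\le z\le p\}$. Let $L_\tau$ be the subspace in which $z=0$, $y_{t,\omega}=0$ for $t>\tau$, and $y_{t,\omega}/p_\omega$ is constant on each $\mathcal F_\tau$-cell for $t\le\tau$. We require two properties.

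**(T1)** $F(0)=0$ and $\partial F/\partial y_{t,\omega}(0)\le v_{t,\omega}$. On $K$, all first partial derivatives are non-negative and all second partial derivatives are non-positive.

**(T2)** At each point of $L_\tau$, the derivative $\partial F/\partial y_{t,\omega}$ depends only on $t$ and the $\mathcal F_{\max(t,\tau)}$-cell of $\omega$. Moreover, $\partial F/\partial z_\omega=\partial F/\partial y_{t(\omega),\omega}$ at that point whenever $t(\omega)\ge\tau$.

Define a linear map $\Pi_\tau$ in two steps. First, move $z_\omega$ into $y_{t(\omega),\omega}$ for every $\omega$ with $t(\omega)\ge\tau$. Then, for each $t$, redistribute the mass of $y_{t,\cdot}$ within each $\mathcal F_{\max(t,\tau)}$-cell in proportion to $p$.

The matrix $\Pi_\tau$ is column-stochastic, preserves $K$, and fixes $L_\tau$ pointwise. For $\sigma\le\tau$ we have $L_\sigma\subseteq L_\tau$ and $\Pi_\sigma\Pi_\tau=\Pi_\tau\Pi_\sigma=\Pi_\sigma$. We may therefore fix an inner product for which all the $\Pi_\tau$ are orthogonal projections. Property (T2) says that, on $L_\tau$, the derivatives of $F$ along $\ker\Pi_\tau$ vanish.

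The next lemma makes this first-order symmetry exact. Write $|w|$ for the sum of the coordinates of $w$, and let $K_R=\{w\in K:|w|\le R\}$.

**Lemma 9.** *For all $R,\varepsilon'>0$ there are a smooth $\tilde F$ with $\tilde F(0)=0$ and a radius $r_0>0$ such that:*

*(i) On $K_R$, the values and first partial derivatives of $\tilde F$ are within $\varepsilon'$ of those of $F$, and its second partial derivatives are at most $\varepsilon'$.*

*(ii) For every $\tau$, $\tilde F(w)=\tilde F(\Pi_\tau w)$ whenever $\mathrm{dist}(w,L_\tau)\le r_0$.*

*Proof.* We treat $\sigma=1,\dots,T$ in order, starting from $G=F$. Before step $\sigma$, the function $G$ satisfies (ii) for every $\tau<\sigma$, and its derivatives along $\ker\Pi_\tau$ vanish on $L_\tau$ for every $\tau\ge\sigma$.

Let $d(w)=\mathrm{dist}(w,L_\sigma)$ and $\Delta=G\circ\Pi_\sigma-G$. Both $\Delta$ and $\nabla\Delta$ vanish on $L_\sigma$. Hence $\Delta=O(d^2)$ and $\nabla\Delta=O(d)$ on the compact set $K_R$.

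For a small $\varepsilon''>0$, choose a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon'',\infty)$, and obeys $|x\chi'(x)|,|x^2\chi''(x)|\le\varepsilon''$. A sufficiently slowly varying function of $\ln x$ has these properties. Put $G'=G+\chi(d)\Delta$.

On $K_R$, values and gradients change by $O(\varepsilon'')$. Since $\nabla d=O(1)$ and $\nabla^2d=O(1/d)$,
$$\nabla^2G'(w)=(1-\chi)\nabla^2G(w)+\chi\,\Pi_\sigma^\top\nabla^2G(\Pi_\sigma w)\Pi_\sigma+O(\varepsilon'').$$
As $\Pi_\sigma$ is column-stochastic, the largest second partial derivative on $K_R$ increases by $O(\varepsilon'')$. We choose $\varepsilon''$ so that all these errors are at most $\varepsilon'/T$. It remains to check the invariant.

- Near $L_\sigma$ we have $G'=G\circ\Pi_\sigma$, which gives (ii) for $\tau=\sigma$.
- Let $\tau<\sigma$ and let $w$ be near $L_\tau$. Then $\Pi_\sigma w$ is at least as near, so $G(\Pi_\sigma w)=G(\Pi_\tau w)=G(w)$. Thus $G'=G$ near $L_\tau$.
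- Let $\tau>\sigma$ and $w\in L_\tau$. The derivatives of $G$ and $G\circ\Pi_\sigma$ along $\ker\Pi_\tau$ vanish at $w$. So do those of $d^2$, whose gradient at $w$ lies in $L_\tau\perp\ker\Pi_\tau$. Hence the same holds for $G'$. ∎

We now build a random stream. Take $k$ such that every $kp_\omega$ is an integer, and assign types to the sellers uniformly at random, with exactly $kp_\omega$ sellers of type $\omega$. On each date, every seller with a sale presents a batch of $N$ elements, in a fixed order of the sellers. One uniformly random element in the last batch of each seller is *special*. For an element $u$ from a sale $(t,\omega)$, put $\nu(u)=(v_{t,\omega}+2\varepsilon)/k$. The seller, the date and $\nu(u)$ are announced when $u$ arrives.

**Lemma 10.** *Fix a template and $\varepsilon$. There is a $\gamma>0$ such that, for all large admissible $k$, all $s\ge1$ and $N=2ks/\varepsilon$, the stream carries a monotone submodular $g$ with $g(\varnothing)=0$ and the following properties.*

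*(i) $g(\{u\})\le\nu(u)$ for every $u$.*

*(ii) The set $S^*$ of special elements has $g(S^*)\ge F(0,p)-2\varepsilon$.*

*(iii) Suppose $|S|\le k$, $S\cap S^*=\varnothing$, and $S$ has $ky_{t,\omega}$ elements from sales $(t,\omega)$. Then $g(S)\le F(y,0)+2\varepsilon$.*

*(iv) An algorithm that holds at most $s$ elements and makes at most $e^{\gamma k}$ queries outputs a special element with probability at most $\varepsilon$. If all cells of $\mathcal F_1$ are singletons, no query bound is needed.*

*Proof.* **The function.** Let $M=1+\max v_{t,\omega}$, $R=4M/\varepsilon+2$ and $\varepsilon'=\varepsilon/(4R)$. Apply Lemma 9 and put
$$\bar F(w)=\tilde F(w)+\varepsilon\Big(|w|-\frac{|w|^2}{4R}\Big).$$
On $K_R$, each first partial derivative of $\bar F$ lies between $\varepsilon/4$ and the corresponding price plus $2\varepsilon$. Each second partial derivative is at most $-\varepsilon'$. In particular, $\bar F\ge M$ when $|w|\ge R-2$. When $|w|\le1$, we have $|\bar F-F|\le2\varepsilon$ and $\bar F\le M$.

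Consider the coordinate directions together with the directions $\mathbf e_{y_{t(\omega),\omega}}-\mathbf e_{z_\omega}/J$. By compactness, we can fix an integer $J\geq2$ so large that, on $K_R$, the derivative of $\bar F$ along each of these directions is non-negative, and the second derivative along any two of them is non-positive.

Map a set $S$ to a point $w(S)\in K$ as follows. Suppose that $S$ has $j$ non-special elements in a batch from a sale $(t,\omega)$. This batch adds $\frac Jk(1-(1-1/J)^j)$ to $y_{t,\omega}$. If $S$ also contains the special element of the batch, the batch adds $\frac1k(1-1/J)^j$ to $z_\omega$. The total contribution of a batch is at most $J/k$, and depends only on how many of its elements belong to $S$. Define
$$g(S)=\begin{cases}\min\{M,\bar F(w(S))\}&\text{if }|w(S)|\le R,\\ M&\text{otherwise.}\end{cases}$$

It suffices to check monotonicity and submodularity on sets $S$, $S+u$, $S+u'$ and $S+u+u'$. If $|w(S)|\ge R-2$, all four values are $M$. Otherwise all four points lie in $K_R$, and it suffices to check $\bar F\circ w$, because truncation preserves the inequalities. Adding an element moves $w$ along one of the directions above, which gives monotonicity. For submodularity there are three cases.

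- If $u$ and $u'$ are in different batches, the four points form a parallelogram, and the mixed second derivative is non-positive.
- If both are non-special elements of one batch, they produce successive steps in the same direction, and the second step is shorter.
- If $u$ is special and $u'$ is in its batch, then adding $u'$ raises a $y$-coordinate and shortens the step that $u$ makes in $z_\omega$.

Properties (i)–(iii) follow from the bounds on $\bar F$.

**Indistinguishability.** Fix the algorithm's coins. Let $w^0(S)$ be computed as if no element were special. In the *ideal run*, a query $S$ on date $\tau$ is answered using $\Pi_\tau w^0(S)$ in place of $w(S)$. Through date $\tau$, this run depends only on the $\mathcal F_\tau$-cells of the sellers. It never depends on the positions of the special elements.

Consequently, with probability at least $1-ks/N=1-\varepsilon/2$, the ideal run holds no special element beyond the end of that element's batch. On this event, each query contains at most one special element, and it is from the current date. Thus $\Pi_\tau w(S)=\Pi_\tau w^0(S)$ and $\|w(S)-w^0(S)\|=O(1/k)$.

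Next, condition only on the $\mathcal F_\tau$-cells, which fixes the ideal queries of date $\tau$. For such a query, each coordinate of $w^0(S)$ is a sum of at most $k$ numbers in $[0,J/k]$, sampled without replacement. The conditional mean of $w^0(S)$ is $\Pi_\tau w^0(S)\in L_\tau$. By Hoeffding's inequality [18], $w^0(S)$ is within $r_0/2$ of its mean except with probability $e^{-\Omega(k)}$. If all cells are singletons, it always equals its mean.

For small $\gamma$, a union bound shows that with probability at least $1-\varepsilon$ both events hold for all queries. Lemma 9(ii) then says that every ideal answer is the true answer. So the real run coincides with the ideal run and outputs no special element. ∎

We always use $\ell=b\nu$ for a constant $b>-1$. If $b\ge0$, property (i) gives $f(u\mid S)\ge\ell(u)\ge\frac b{1+b}f(\{u\})$ for $u\notin S$. Hence $f$ has curvature at most $1/(1+b)$.

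The constraint is either $|S|\le k$, or the partition matroid allowing one element per seller. Call $y\ge0$ *feasible* if $|y|\le1$ in the first case, and if $\sum_ty_{t,\omega}\le p_\omega$ for all $\omega$ in the second. The set $S^*$ obeys both constraints, $n\le TkN$, and all instances in the distribution are isomorphic. Letting $\varepsilon\to0$ in Lemma 10, we conclude that every ratio above
$$\frac{\max_{y\text{ feasible}}\,[F(y,0)+b\,v\cdot y]}{F(0,p)+b\bar v} \tag{6}$$
is hard, provided that the denominator is positive.

We will bound the numerator using the tangent inequality
$$1-e^{-Y}\le\varphi(\sigma)+\sigma Y,\qquad\varphi(\sigma)=1-\sigma+\sigma\ln\sigma,\quad\sigma\in[0,1]. \tag{7}$$
Note that $\varphi(1)=0$ and $\int_0^1\varphi=1/4$.

### 5.2 Proof of Theorem 2(b)

Take a rational $b\ge(1-c)/c$ close to $(1-c)/c$. The types are $1,\dots,T$, all cells are singletons, and type $t$ has a single sale on date $t$. Put
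$$\lambda=b+\frac{T+1}{4T},\qquad p_t=\frac1{T\lambda}\Big(b+\frac{T-t+1}{2T}\Big),\qquad v_t=\frac1{Tp_t},$$
$$F(y,z)=\frac1T\sum_{t=1}^T\Big[1-\Big(1-\frac{z_t}{p_t}\Big)e^{-Y_t}\Big],\qquad Y_t=\sum_{i\le t}\frac{y_i}{p_i(T-i+1)} .$$
Property (T1) is immediate. On $L_\tau$, the derivatives with respect to $y_t$ and $z_t$ both equal $v_te^{-Y_\tau}$ for $t\ge\tau$, which proves (T2). Also $F(0,p)=\bar v=1$.

Apply (7) to the $t$-th term with $\sigma_t=(T-t+\frac12)/T$. The average of $\sigma_t,\dots,\sigma_T$ is $(T-t+1)/(2T)$. In the resulting bound on $F(y,0)+b\,v\cdot y$, the coefficient of $y_t$ is therefore $v_t\big(\frac{T-t+1}{2T}+b\big)=\lambda$. So the numerator of (6) is at most $\lambda+\frac1T\sum_t\varphi(\sigma_t)$, which tends to $b+\frac12$ as $T\to\infty$. Finally, $(b+\frac12)/(1+b)$ tends to $1-c/2$ as $b\to(1-c)/c$. ∎

### 5.3 A Template for Partition Matroids

Fix a rational $\theta>1$. A *walk* has independent steps $\xi_t\in\{\pm1\}$ with $\Pr[\xi_t=1]=1/(1+\theta)$. It drifts to $-\infty$. Its *climb* $\kappa_t$ is its maximum level from date $t$ onward minus its level on date $t$. The gambler's ruin formula gives $\Pr[\kappa_t\ge j]=\theta^{-j}$.

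**Sellers.** A type consists of a uniform start date in $\{1,\dots,T_1\}$ and the next $T_0$ steps of a walk starting at level $0$. Put $T=T_0+T_1$. The partition $\mathcal F_t$ reveals the start date and the steps through date $t$. When the walk first reaches a level $j\in\{0,\dots,H\}$, the seller has a sale of price $\theta^j$. Let $j(\omega)$ be the level of the last sale, and put $m_j=\Pr[j(\omega)=j]/T_1$.

**Buyers.** A buyer born on date $s$ has an infinite walk and makes its first *offer* on date $s$. After each offer, a fixed *offer rule* chooses the date of the next offer, if there is one. The rule uses fresh coins and the steps taken since the last offer, without looking ahead. Let $\delta>0$ be the probability that it makes no further offer. Write $\Pr_s$ and $\mathbb E_s$ for a buyer born on date $s$. Shift invariance gives
$$\sum_{s=1}^t\Pr\nolimits_s[\text{offer number }i+1\text{ is on date }t]\le(1-\delta)^i. \tag{8}$$

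**The function.** For a sale $(t,\omega)$, consider the event that the buyer's steps agree with all steps of $\omega$ after date $t$. Let $\Lambda_{t,\omega}$ be the indicator of this event divided by its probability. Define
$$Y_j=\frac\delta{m_j}\sum_{\text{sales }(t,\omega)\text{ of level }j}y_{t,\omega}\,\Lambda_{t,\omega}\,\mathbf 1[t\text{ is an offer}],$$
$$Z_j=\frac1{m_j}\sum_{\omega:\,j(\omega)=j}z_\omega\,\mathbf 1[t(\omega)\text{ is the last offer}],$$
$$F(y,z)=\sum_{j=0}^H\theta^jm_j\sum_{s=1}^T\mathbb E_s\big[1-(1-Z_j)e^{-Y_j}\big].$$
Below, $o(1)$ refers to taking $T_1\gg T_0\gg H\gg1$, with $\theta$ and the offer rule fixed.

**Lemma 11.** *These data form a template, and $F(0,p)=(1-o(1))\bar v$.*

*Proof.* The coefficients of $Y_j$ and $Z_j$ take finitely many values, so $F$ is smooth. For a given sequence of steps and a given date $t$, at most one start date puts the last sale on date $t$. Thus $Z_j\le1$ on $K$, which gives the signs required by (T1). The steps after $t$ are independent of the offers through $t$, so (8) gives $\partial F/\partial y_{t,\omega}(0)\le\theta^j$ for a sale of level $j$.

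For (T2), fix a point of $L_\tau$. For $t\le\tau$, factor $\Lambda_{t,\omega}$ into its parts through date $\tau$ and after date $\tau$. The $p$-weighted average of the second part over an $\mathcal F_\tau$-cell is identically $1$. Hence $Y_j$ depends only on the buyer's history through date $\tau$. Now
$$\frac{\partial F}{\partial y_{t,\omega}}=\theta^j\delta\sum_s\mathbb E_s\big[\mathbf 1[t\text{ is an offer}]\,\Lambda_{t,\omega}e^{-Y_j}\big].$$
The part of $\Lambda_{t,\omega}$ after date $\max(t,\tau)$ has mean $1$ and is independent of the other factors. This proves the first requirement.

If $t=t(\omega)\ge\tau$, then
$$\frac{\partial F}{\partial z_\omega}=\theta^j\sum_s\mathbb E_s\big[\mathbf 1[t\text{ is the last offer}]\,e^{-Y_j}\big].$$
Given the history through an offer, that offer is the last with probability $\delta$. This proves the second requirement.

Finally, $F(0,p)=\sum_\omega p_\omega\theta^{j(\omega)}\Pr[X<t(\omega)]$, where $X$ is the time from a buyer's birth to its last offer. Since $X$ is almost surely finite and the start date is uniform, this tends to $\bar v$ as $T_1\to\infty$. ∎

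**Lemma 12.** *Let $\sigma\in[0,1]$ be a shift-invariant function of a buyer's walk and offers. Let $\lambda\ge0$ and $b>-1$. Suppose that for every $t$, almost surely,*
$$\delta\sum_{s=1}^t\mathbb E_s\big[\sigma\cdot\mathbf 1[t\text{ is an offer}]\ \big|\ \xi_{t+1},\xi_{t+2},\dots\big]\le\lambda\theta^{\kappa_t}-b. \tag{9}$$
*Then every ratio above $(\mathbb E\varphi(\sigma)+\lambda)/(1+b)$ is hard for partition matroids. If $b\ge0$, the instances have curvature at most $1/(1+b)$. If $b<0$, their $\beta_{OPT}$ can be made arbitrarily close to $(1+b)/|b|$.*

*Proof.* Apply (7) inside each expectation defining $F(y,0)$. The constant terms sum to $\frac T{T_1}\bar v\,\mathbb E\varphi(\sigma)$.

Extend a seller's walk forever, and let $j^*$ be its maximum level. Consider a sale $(t,\omega)$ of level $j$. Weighting by $\Lambda_{t,\omega}$ gives $j+\kappa_t$ the law of $j^*$ conditioned on $\omega$. Use (9) when $j^*=j(\omega)$. Otherwise use the fact that, by (8), the left side of (9) is at most $1$. The coefficient of $y_{t,\omega}$ in our bound on $F(y,0)+b\,v\cdot y$ is then at most
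$$\theta^{j(\omega)}\big(\lambda+(1+b)\Pr[j^*>j(\omega)\mid\omega]\big).$$
This does not depend on $t$, and $\sum_ty_{t,\omega}\le p_\omega$.

As $T_0\to\infty$, we have $\mathbb E\big[\theta^{j(\omega)}\mathbf 1[j^*>j(\omega)]\big]\to1/\theta$ and $\bar v\to1+H(1-1/\theta)$. So the numerator of (6) is at most $(\mathbb E\varphi(\sigma)+\lambda+o(1))\bar v$. The denominator is $(1+b-o(1))\bar v$.

Suppose now that $b<0$. Every independent $S$ has $g(S)\le\nu(S)\le\bar v+2\varepsilon$. Therefore
$$\frac{f(S^*)}{|b|(\bar v+2\varepsilon)}\le\beta_{OPT}\le\frac{1+b}{|b|},$$
and the left side can be made arbitrarily close to the right side. ∎

### 5.4 Proof of Theorem 1(b)

Fix an integer $D\ge1$ and $\eta\in(0,1]$. Put
$$u(j)=\max\{0,1-\theta^{j-D}\},\qquad r=\frac1{1+\eta(\theta-1)},\qquad\bar q=\frac1{r\theta}\le1 .$$

We first define the offer rule. Suppose that an offer is made on date $t_0$, and measure levels relative to that date. Let $t_1<t_2<\cdots$ be the later visits to level $-1$. Almost surely there is at least one, there are finitely many, and the walk stays below $-1$ after the last. Let $M_{i,n}$ be the maximum level during $[t_i,t_n]$. Define $q_n$ recursively by
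$$\sum_{i=1}^nq_i\,u(M_{i,n})=\bar q\,u(M_{0,n}). \tag{10}$$
Since $u(M_{n,n})=u(-1)>0$, this determines $q_n$ from the walk through date $t_n$.

**Lemma 13.** *Every $q_n$ is non-negative, and $\sum_nq_n\le\bar q$. If $q_n>0$, then $M_{0,n}<D$. Moreover,*
$$\sum_nq_n\,u(\kappa_{t_n}-1)=\bar q\,u(\kappa_{t_0}). \tag{11}$$

*Proof.* We use induction on $n$. Non-negativity of $q_n$ amounts to $\sum_{i<n}q_iu(M_{i,n})\le\bar q\,u(M_{0,n})$, which is trivial for $n=1$. If $M_{0,n}=M_{0,n-1}$, it follows from (10) for $n-1$, because $u$ is non-increasing. Otherwise $M_{i,n}=M_{0,n}$ for all $i<n$, and it follows from $\sum_{i<n}q_i\le\bar q$.

If $M_{0,n}\ge D$, then (10) forces $q_n=0$. Otherwise $u(M_{i,n})\ge u(M_{0,n})>0$, and (10) gives $\sum_{i\le n}q_i\le\bar q$. Equation (11) is (10) at the last visit. ∎

The rule draws a uniform number in $[0,1]$ and makes the next offer at the first $t_n$ for which $q_1+\dots+q_n$ exceeds it. Given the whole walk, the next offer is thus on date $t_n$ with probability $q_n$. Taking expectations in (11) and using the strong Markov property gives
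$$1-\delta=\bar q\,\frac{\mathbb Eu(\kappa)}{\mathbb Eu(\kappa-1)}<1, \tag{12}$$
where $\kappa$ has the law of a climb.

Call an offer on date $t$ *good* if $\kappa_t\le D$. Let $Q$ be the buyer's number of good offers, and put
$$\sigma=r^Q,\qquad a=\frac{\delta r}{1-(1-\delta)r}.$$

**Lemma 14.** *Inequality (9) holds with $\lambda=a\eta\theta^{-D}$ and $b=-a(1-\eta)$.*

*Proof.* Consider an offer on date $t$. We treat the later offers first. From $1-r=r\eta(\theta-1)$ we get, for every integer $j\ge0$,
$$1-r^{\mathbf 1[j\le D]}\big(1-\eta u(j)\big)=r\theta\eta\,u(j-1).$$
Together with (11), this gives
$$\Big(1-\sum_nq_n\Big)+\sum_nq_n\,r^{\mathbf 1[\kappa_{t_n}\le D]}\big(1-\eta u(\kappa_{t_n})\big)=1-\eta u(\kappa_{t_0}).$$
Iterate this identity along the successive offers, of which there are almost surely finitely many. By bounded convergence, given the whole walk and the offers through date $t$,
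$$\mathbb E\big[r^{\#\{\text{good offers after }t\}}\big]=1-\eta u(\kappa_t).$$

Now consider the offer that is $i$ places before the present one. Its level is $i$ higher. By Lemma 13, the walk has so far stayed less than $D$ levels above it. Hence it is good exactly when $\kappa_t-i\le D$.

If $\kappa_t\le D$, the present offer and all earlier ones are good. By (8), the left side of (9) is at most
$$\delta\sum_{i\ge0}(1-\delta)^ir^{i+1}\big(1-\eta u(\kappa_t)\big)=a\big(1-\eta+\eta\theta^{\kappa_t-D}\big).$$
If $\kappa_t=D+j$ with $j\ge1$, the left side is at most
$$\delta\sum_{i\ge0}(1-\delta)^ir^{\max\{0,\,i-j+1\}}=1-(1-a)(1-\delta)^j\le a+(1-a)\delta j .$$
Since $(1-a)\delta=a\eta(\theta-1)$ and $j(\theta-1)\le\theta^j-1$, this is again at most $a(1-\eta+\eta\theta^{\kappa_t-D})$. ∎

It remains to choose the parameters. For $\alpha\ge\alpha_\star$, put
$$\eta=\frac{e^\alpha-1}{(1+\alpha)(e^\alpha-1-\alpha)}. \tag{13}$$
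The condition $\eta\le1$ is equivalent to $e^\alpha\ge\alpha+2$, so it holds. The quantity $\alpha(1-\eta)/(1+\alpha)$ is continuous, equals $0$ at $\alpha_\star$, and tends to $1$ as $\alpha\to\infty$. Choose $\alpha$ so that it equals $1/(1+\beta)$.

Let $h=\ln\theta\to0$ and $D=\lfloor\alpha/h\rfloor$. Direct summation gives
$$\mathbb Eu(\kappa)=1-\theta^{-D}-D(1-1/\theta)\theta^{-D}\to1-(1+\alpha)e^{-\alpha},$$
$$\mathbb Eu(\kappa-1)-\mathbb Eu(\kappa)=(D+1)(1-1/\theta)^2\theta^{-D}\sim h\alpha e^{-\alpha}.$$
Also $\bar q=1-(1-\eta)h+O(h^2)$ and $\ln(1/r)\sim\eta h$. By (12) and (13),
$$\frac\delta h\to1-\eta+\frac\alpha{e^\alpha-1-\alpha}=\alpha\eta .$$
Consequently,
$$a\to\frac\alpha{1+\alpha},\qquad b\to-\frac1{1+\beta},\qquad\lambda\to\frac{\alpha\eta e^{-\alpha}}{1+\alpha}.$$

The good offers form an initial segment of the offers, so $\Pr[Q>i]=(1-\delta)^i(1-\theta^{-D-1})$. Thus $-\ln\sigma$ converges in law to a variable that is exponential with rate $\alpha$ with probability $1-e^{-\alpha}$, and is $0$ otherwise. It follows that $\mathbb E\varphi(\sigma)\to(1-e^{-\alpha})/(1+\alpha)^2$. Using (13) once more,
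$$\mathbb E\varphi(\sigma)+\lambda\ \to\ \frac{(1-e^{-\alpha})\,\eta}{1+\alpha}. \tag{14}$$

Our choice of $\alpha$ says that $\eta=\frac{\alpha\beta-1}{\alpha(1+\beta)}$. Dividing (14) by $1+b\to\beta/(1+\beta)$ gives
$$\frac{1-e^{-\alpha}}{1+\alpha}\Big(1-\frac1{\alpha\beta}\Big)\le\zeta^*(\beta).$$
Since $(1+b)/|b|\to\beta$, Lemma 12 proves Theorem 1(b). ∎

### 5.5 Proof of Theorem 3(b)

Put $b=(1-c)/c$. For the first bound, let each buyer make a single offer, on its birth date $s$. Then $\delta=1$, and $\sigma=\min\{1,b(\theta^{\kappa_s}-1)\}$ satisfies (9) with $\lambda=b$. As $\theta\to1$, the law of $\theta^{\kappa_s}$ converges to the law with density $x^{-2}$ on $[1,\infty)$. Therefore
$$\mathbb E\varphi(\sigma)\to\int_1^{1+1/b}\varphi\big(b(x-1)\big)\,x^{-2}\,dx\le\frac1{4b}.$$
By Lemma 12, every ratio above $\frac{b+1/(4b)}{1+b}=1-c+\frac{c^2}{4(1-c)}$ is hard.

For the second bound, use Section 5.4 with $\alpha=\alpha_\star$ and $\eta=1$. Lemma 14 bounds the left side of (9) by $\lambda_0\theta^{\kappa_t}\le(\lambda_0+b)\theta^{\kappa_t}-b$, where $\lambda_0=a\theta^{-D}$. By (14), $\mathbb E\varphi(\sigma)+\lambda_0\to\rho_\star$. So every ratio above $\frac{\rho_\star+b}{1+b}=1-c+\rho_\star c$ is hard. ∎

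## 6 Conclusion

We determined the optimal one-pass ratio for regularized submodular maximization over matroids at every level of cost, and for a cardinality constraint at every curvature. A non-negative linear term can be kept in full under a cardinality constraint. Over matroids, keeping it in full rules out any constant share of the submodular term.

Three questions remain. Theorem 3 determines the $c^2$ term only up to a factor of two as $c\to0$; a direct extension of Section 5.4 would need $\eta>1$, where the offer probabilities may sum to more than one. We do not know whether the exponential dependence on $1/\varepsilon$ in Theorem 7 is necessary. Finally, our lower bounds count stored elements, and it would be good to have versions that count bits, as in [7, 12].

## Appendix A. Guessing $V$ and Estimating Marginals

**Guessing $V$.** We use the technique of [6]. Let $v$ be the maximum of $0$ and the values $f(\{u\})$ seen so far. Maintain a run for each power of two $V\in[v,kv/\varepsilon]$, and return the best of their outputs and $\varnothing$. There are $O(\log(k/\varepsilon))$ such values at any time.

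A run with $V>kv/\varepsilon$ would have accepted nothing so far. Indeed, a copy raises $\Phi$ by at most $v$ in Algorithm 1, and Algorithm 2 would have ignored every element. A run can therefore be started when its value of $V$ enters the range. The set $B$ of Algorithm 1 is shared by all runs. At the end, $v\le f(OPT)\le kv$, so the correct guess is present.

**Estimating $m_e$.** Cap each run of Algorithm 1 at $3Nk/\varepsilon$ copies, and replace $m_e$ by an average of independent samples. Each sample lies in $[0,g(\{u\})]$.

If $\ell(u)\le-\frac\alpha{1+\alpha}g(\{u\})$, then the weight of the copy is at most $m_e/(1+\alpha)$ for every value of $m_e$ in that interval. The copy is rejected whatever the estimate is, so the analysis may use the exact value.

For all other elements, $g(\{u\})\le(1+\alpha)f(OPT)$. Use $O(\alpha^2k^2\varepsilon^{-4}\log(i/\varepsilon))$ samples for the $i$-th estimate. With probability at least $1-\varepsilon$, all these estimates in the correct run have error at most $\varepsilon^2f(OPT)/k$.

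On this event, the errors of the accepted copies sum to at most $3\varepsilon Nf(OPT)$. Lemma 5 then gives $W_d\le2NV$, so the cap is never reached. The inequalities of Lemmas 5 and 6 lose only $O(\varepsilon)f(OPT)$. The final output has non-negative value, so the failure event also costs only $O(\varepsilon)f(OPT)$.
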